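# Limits of privacy in distributed dual decomposition: vanishing step-sizes and one-link disclosure for generic quadratic programs and weights

Claude

*Autonomous unpublished manuscript*

**Abstract—** The distributed dual decomposition algorithm of Falsone, Margellos, Garatti and Prandini exchanges only Lagrange multipliers and is, in that sense, private. We show that its assumptions do not allow this feature to be strengthened into a guarantee against inference. We consider strongly convex quadratic programs with full-rank affine coupling, positive optimal multipliers and no local constraint active at the optimum. The network is fixed, or switches secretly among finitely many generic weight matrices whose graphs share a strongly connected spanning subgraph. For every admissible step-size sequence and almost all cost matrices, any tail of the exact messages on one link determines, up to relabeling, all local dual functions near the optimum, and all weights and multipliers from some iteration on. Uniqueness holds among all such programs with no more agents and finitely many weight matrices. For $m$ agents, a fixed network, one coupling constraint and harmonic step-sizes, order $m^2$ messages after the last saturation suffice, and this order is needed in general. The vanishing step-size is essential: with a constant one, almost every dispatch instance on a complete graph with $m\ge5$ leaves the other agents' costs locally undetermined.

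## I. INTRODUCTION

Multi-agent resource sharing problems are often solved by exchanging prices in place of decisions. The algorithm of [1], [2] does so without a coordinator, over time-varying networks. Its multipliers converge to a dual optimum, and the averaged decisions approach the primal optimal set. Privacy is among its stated contributions, since objectives, constraints and decisions are never transmitted. This paper asks whether that statement can be improved to one about what can be *inferred* from the messages.

There are reasons to expect so, at least for agents far from the observer. In [3], subgradients are treated as arbitrary unknown inputs, and a node can reconstruct all of them only if it hears every other node directly. The attack in [4] reaches beyond the attacker's neighbors, but it uses known weights and models each gradient as a constant plus noise. The attack in [5] handles unknown weights, but needs at least as many independent observations as unknown states. Moreover, with quadratic costs the iteration is affine. If it is also time-invariant, a scalar output of an $m$-agent network is described by $2m+1$ numbers, whereas the weights and costs may involve $m^2+1$.

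Results on system identification do not settle the question either. Nonlinear node dynamics can make a network with known topology locally identifiable from few measurements [6], but here the nodes are affine. If the step-size is viewed as an input, the algorithm becomes a bilinear system. For generic continuous-time bilinear systems, steps or a single pulse do not suffice for identification, while a family of pulses does [7]. The single-trajectory bounds of [8] use random inputs and measure the whole state. Our observer has one output and one trajectory, under a vanishing input that it does not choose.

We prove the following for the class of quadratic programs described in Section II-B.

1) For every step-size sequence admitted in [1], generic weights and almost all cost matrices, one link eventually reveals as much as all links together, and it identifies every local dual function near the optimum. This remains true under unknown switching among finitely many weight matrices with a common strongly connected subgraph.

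2) For a fixed network, $p$ coupling constraints and $c(k)=\beta/(k+1)$, it is enough to see $(mp+1)(2mp+1)$ consecutive messages once saturations have ceased. For $p=1$ this order is optimal.

3) With a constant step-size, as used in [9], the conclusion fails. For almost every dispatch instance on a complete graph with $m\ge5$, every nearby cost profile of the other agents explains the same messages.

These statements concern exact messages. They do not contradict any theorem of [1], [2].

Section II gives the set-up, the results and their proofs. Section III works out an example, and Section IV lists what remains open.

## II. DISCLOSURE THROUGH ONE LINK

### A. Problem statement and observation model

A network of $m\ge2$ agents solves

$$\mathcal P:\quad \min_{\{x_i\in X_i\}}\ \sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^m g_i(x_i)\le0, \tag{1}$$

where $g_i$ takes values in $\mathbb R^p$. Starting from $\lambda_i(0)\ge0$, the algorithm of [1] iterates

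$$\begin{aligned}
\ell_i(k)&=\textstyle\sum_j W_{ij}(k)\lambda_j(k),\\
x_i(k+1)&\in\arg\min_{x_i\in X_i} f_i(x_i)+\ell_i(k)^\top g_i(x_i),\\
\lambda_i(k+1)&=[\ell_i(k)+c(k)g_i(x_i(k+1))]_+ .
\end{aligned} \tag{2}$$

Its primal averaging step does not affect the messages, so we omit it.

The observer knows $\{c(k)\}$ and sees $\lambda_1(k)$ from some iteration on. It may be an eavesdropper on a link leaving agent 1, or agent 1 itself. It is not told the graph, the weights, the initial conditions or the data of any agent. In the spirit of [10], we measure privacy by the set of instances consistent with what it sees.

### B. Structural and communication assumptions

**Assumption 1.** [Quadratic data] Each $X_i$ is a polytope, $f_i(x_i)=\frac12(x_i-\bar x_i)^\top Q_i(x_i-\bar x_i)$ with $Q_i$ symmetric positive definite, and $g_i(x_i)=A_ix_i-r_i$ with $A_i$ of full row rank.

**Assumption 2.** [Interior optimum] There is an optimal primal-dual pair with $x_i^*\in\operatorname{int}X_i$ for all $i$ and $\lambda^*>0$ component-wise.

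**Assumption 3.** [Step-size] The sequence $c(k)$ is positive and non-increasing, with $\sum_kc(k)=\infty$ and $\sum_kc(k)^2<\infty$.

**Assumption 4.** [Weights] The sequence $W(k)$ takes finitely many values. Each is doubly stochastic, with positive diagonal and entries below one. The edges used infinitely often form a strongly connected graph, and each of them is used at bounded intervals.

We call an execution of (2) under Assumptions 1–4 a *run*. These assumptions imply those of [1], and $\lambda^*$ is unique. By [1, Theorem 1], proved in [2], we have $\lambda_i(k)\to\lambda^*$ for all $i$. Hence the local constraints and the projection are inactive from some iteration $k_0$ on.

Define

$$H_i=A_iQ_i^{-1}A_i^\top,\qquad b_i=A_i\bar x_i-r_i .$$

Near $\lambda^*$, the dual function of agent $i$ is $\varphi_i(\lambda)=b_i^\top\lambda-\frac12\lambda^\top H_i\lambda$. Put $n=mp$, $H=\operatorname{diag}(H_1,\dots,H_m)$ and $\mathbf W(k)=W(k)\otimes I_p$. Let $z(k)$ and $b$ stack the $\lambda_i(k)$ and the $b_i$. For $k\ge k_0$,

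$$z(k+1)=(I-c(k)H)\mathbf W(k)z(k)+c(k)b. \tag{3}$$

Note that $b\ne0$, because $\sum_ib_i=(\sum_iH_i)\lambda^*$.

We call a weight matrix $W$ *regular* if it is invertible, the first row of $W^{-1}$ has no zero entry, and the pair $(W,e_1^\top)$ is observable. For a strongly connected directed graph $G$ with self-loops, let $\mathcal W(G)$ be the set of doubly stochastic matrices whose graph is $G$. Null subsets of $\mathcal W(G)$ refer to Lebesgue measure on its affine hull. Lemma 1 shows that almost every matrix in $\mathcal W(G)$ is regular.

A *dispatch instance* has $p=1$, scalar $x_i$, zero initial multipliers, and

$$f_i(x_i)=\frac{(x_i-\bar x_i)^2}{2h_i},\qquad g_i(x_i)=x_i-r,$$

with $b_i=\bar x_i-r>0$ and $0<c(0)h_i<1$. We require $\bar x_i-h_i\lambda\in\operatorname{int}X_i$ for $0\le\lambda\le\max_jb_j/h_j$. Then $\lambda_i(k+1)$ is a convex combination of $\ell_i(k)$ and $b_i/h_i$, so (3) holds from $k=0$. The instance is *dense* if $W$ is fixed and has only positive entries. The parameters $(W,h,b)$ of dense instances fill an open subset of an affine space of dimension $(m-1)^2+2m=m^2+1$.

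### C. Statement of the main results

Primed symbols refer to a second instance, proposed as an alternative explanation of the messages.

**Theorem 1.** [Disclosure] Fix a step-size sequence satisfying Assumption 3, the data $A_i,r_i,\bar x_i,X_i$, and the initial multipliers. Fix weights of one of the following kinds.

(a) $W(k)=W$ for all $k$, with $W$ regular.

(b) $W(k)\in\{W_1,\dots,W_J\}$, where $W_j\in\mathcal W(G_j)$ and the graphs $G_j$ share a strongly connected spanning subgraph. The tuple $(W_1,\dots,W_J)$ lies outside a null set that depends only on the graphs and on $p$.

Then, for all $(Q_1,\dots,Q_m)$ outside a null set, every run with these data has the following property. Suppose another run, with the same step-sizes and $m'\le m$ agents, satisfies $\lambda_1'(k)=\lambda_1(k)$ for all large $k$. Then $m'=m$ and, after relabeling agents $2,\dots,m$,

$$H_i'=H_i,\qquad b_i'=b_i,\qquad W'(k)=W(k),\qquad \lambda_i'(k)=\lambda_i(k)$$

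for all $i$ and all large $k$.

No genericity is required of the second run. The null sets do not depend on the switching sequence, so the agents gain nothing by choosing it adaptively. A bound on $m'$ is necessary: duplicating every agent and using the weights $W(k)\otimes\frac12\mathbf 1\mathbf 1^\top$ leaves the messages unchanged. An observer who does not know $m$ can select the explanation with the fewest agents.

**Theorem 2.** [Number of messages] Let $c(k)=\beta/(k+1)$ with $\beta>0$.

1) Consider two runs on fixed networks with at most $m$ agents, both obeying their recursions (3) from $k_0$ on. If their messages $\lambda_1(k)$ agree for $(mp+1)(2mp+1)$ consecutive iterations starting at $k_0$, then they agree for all $k\ge k_0$.

2) For almost every dense dispatch instance and any $m^2$ iterations, a continuum of parameters $(W',h',b')$ produces the same values of $\lambda_1$ at those iterations.

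**Theorem 3.** [Constant step-size] Let $m\ge5$ and $c(k)=c>0$ for all $k$. For almost every dense dispatch instance, there is a neighborhood of $(h_i,b_i)_{i=2}^m$ with the following property. Each of its points, together with the unchanged $(h_1,b_1)$ and a suitable $W'$, gives a dense dispatch instance with $\lambda_1'(k)=\lambda_1(k)$ for all $k\ge0$.

An admissible step-size may stay constant for arbitrarily long. Theorem 3 therefore also shows that no bound on the number of messages can hold uniformly over Assumption 3.

### D. Properties of the weights

**Lemma 1.** If $G$ is strongly connected, then $\mathcal W(G)$ is nonempty and almost every element of it is regular.

*Proof.* Averaging $I$ and the permutation matrices of all simple cycles of $G$ gives some $W_0\in\mathcal W(G)$. Let $\mathcal A$ be the affine space of matrices supported on $G$ with unit row and column sums. The set $\mathcal W(G)$ is open in $\mathcal A$. Regularity is the non-vanishing of finitely many polynomials, so it suffices to meet each requirement somewhere in $\mathcal A$.

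The matrix $2I-W_0\in\mathcal A$ has the entrywise positive inverse $\sum_{j\ge0}2^{-j-1}W_0^j$. This handles the first two requirements.

For observability, we construct $\Lambda$ with $I-\Lambda\in\mathcal A$ and $(\Lambda,e_1^\top)$ observable. Suppose such a matrix $\Lambda_0$ has been built on a strongly connected vertex set $V_0\ni1$. Initially, $V_0=\{1\}$ and $\Lambda_0=0$. Choose a path $v_0\to v_1\to\dots\to v_q\to w$ with endpoints in $V_0$ and $q\ge1$ distinct inner vertices outside $V_0$. Close it into a simple cycle using vertices of $V_0$. Let $(\Lambda_1x)_i=x_i-x_{\mathrm{pred}(i)}$ on this cycle, and zero elsewhere. We claim that $\Lambda_0+\delta\Lambda_1$ is observable on the enlarged set for small $\delta>0$.

Otherwise, along a sequence $\delta\to0$, there are unit eigenvectors $x$ with $x_1=0$ and bounded eigenvalues $\mu$. The rows in $V_0$ give $(\Lambda_0-\mu I)x_{V_0}=O(\delta)$. By observability of $\Lambda_0$, this yields $x_{V_0}=O(\delta)$. The other rows read

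$$\delta(x_{v_j}-x_{v_{j-1}})=\mu x_{v_j},\qquad j=1,\dots,q, \tag{4}$$

so $\mu=O(\delta)$. Summing the rows in $V_0$ gives $\delta(x_{v_0}-x_{v_q})=\mu\sum_{i\in V_0}x_i=O(\delta^2)$, and hence $x_{v_q}=O(\delta)$. Reading (4) backwards gives $x=O(\delta)$, a contradiction. We repeat the construction until all vertices are included. ∎

Let $h$ denote the list of upper triangular entries of $H_1,\dots,H_m$.

**Lemma 2.** In case (a), and in case (b) for a suitable null set, the weights of a run have the following properties.

(P1) Every $W(k)$ is irreducible and invertible, and the first row of $W(k)^{-1}$ has no zero entry.

(P2) For every $k$, the matrix $\Theta_k$ with rows $e_1^\top W(k+j-1)\cdots W(k)$, $j=0,\dots,m-1$, is invertible.

(P3) Regard $h$ as indeterminates. For every $D$ there is $N_D$ such that

$$\nu^\top H\mathbf W(k+N-1)\cdots H\mathbf W(k)\,\xi\ne0$$

for all $k$, all $N\ge N_D$, and all nonzero $\nu,\xi\in\mathbb C[h]^n$ of degree at most $D$.

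*Proof.* In case (a), only (P3) needs proof. Put $B=H\mathbf W$. We first show that $\chi(\mu)=\det(\mu I-B)$ is irreducible over $\mathbb C(h)$. By Gauss's lemma, its monic factors have polynomial coefficients.

Let $p=1$. Then $\chi$ is homogeneous in $(\mu,h)$, has degree one in each $h_i$, and is not divisible by $\mu$. A nontrivial factorization would split the agents into a nonempty set $V$ and its nonempty complement, according to which factor contains $h_i$. Comparing coefficients, the principal minors would satisfy

$$\det W_T=\det W_{T\cap V}\,\det W_{T\setminus V}\quad\text{for every }T. \tag{5}$$

Let $T$ be the vertex set of a shortest directed cycle meeting both $V$ and its complement. The difference of the two sides of (5) is a sum over the permutations of $T$ that do not preserve $T\cap V$. By minimality, every nonzero term comes from a single cycle of length $|T|$. These terms have the same sign, and there is at least one. This contradicts (5).

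For general $p$, the substitution $H_i\mapsto RH_iR^\top$, with a common $R\in SO(p)$, preserves $\chi$. Since $SO(p)$ is connected, it fixes each monic irreducible factor $\chi_1$. Now set the off-diagonal entries of all $H_i$ to zero. Then $\chi$ becomes a product of $p$ distinct irreducible polynomials of the kind just treated, and $\chi_1$ becomes a nonempty subproduct. The signed permutation matrices in $SO(p)$ permute these $p$ polynomials transitively. Hence $\chi_1=\chi$.

The eigenvalues $\mu_1,\dots,\mu_n$ of $B$ are therefore simple, and the Galois group permutes their rank-one spectral projectors $\Pi_j$ transitively. If $\nu^\top\Pi_j=0$ for one $j$, the same holds for all $j$, so $\nu=0$. The same argument applies to $\Pi_j\xi$. Thus $\nu^\top\Pi_j\xi\ne0$ for every $j$.

Let $t=(H_1)_{11}$, and extend the absolute value $|f|=2^{\deg_tf}$ to the splitting field. The coefficients of $\chi$ have degree at most one in $t$. The trace of $B$ has degree exactly one, since $W_{11}>0$. By the Newton polygon, one root, say $\mu_1$, has absolute value 2, and the others have absolute value at most 1.

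For fixed $D$, all the elements $\nu^\top\Pi_j\xi$ lie in one finite-dimensional complex vector space. They have only finitely many absolute values, because nonzero elements with distinct absolute values are linearly independent over $\mathbb C$. Consequently, the first term of

$$\nu^\top B^N\xi=\sum_j\mu_j^N\,\nu^\top\Pi_j\xi$$

strictly dominates the others for all $N\ge N_D$, uniformly in $\nu$ and $\xi$. This proves (P3).

In case (b), use Lemma 1 to pick a regular $W$ on the common subgraph. The tuple $(W,\dots,W)$ lies in the affine hull of $\prod_j\mathcal W(G_j)$. Fix $D$ and a switching word of length at least $N_D$. The complex tuples for which (P3) fails on this word form a Zariski closed set, since $(\nu,\xi)$ ranges over a product of projective spaces. This set misses $(W,\dots,W)$, so its real points form a null set. The same holds for the non-vanishing conditions in (P1) and (P2), while irreducibility is automatic. We take the union over the countably many words and values of $D$. ∎

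### E. Proof of Theorem 1

The proof has three parts. First, the state $z(k)$ satisfies no affine relation of bounded algebraic complexity. Second, this forces the two runs to be related by a time-varying change of coordinates. Third, that change of coordinates is eventually a fixed permutation. The first part is in the spirit of Shidlovskii's lemma [11], and the use of observability matrices follows classical realization theory.

Let $K_0$ be the countable field generated over $\mathbb Q$ by the fixed data, including the step-sizes, the weights and inequalities defining the $X_i$. We discard the null set on which the upper triangular entries of the $Q_i$ are algebraically dependent over $K_0$.

Complete $A_i$ to an invertible matrix $T_i$ over $K_0$. The upper triangular entries of the matrices $T_iQ_i^{-1}T_i^\top$ are again algebraically independent, generate the same field, and include $h$. Adjoin those other than $h$ to $K_0$.

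Let $\theta'$ be the finite list of entries of $H'$, $b'$ and the matrices $W'(k)$. Adjoin also a maximal sublist of $\theta'$ that is algebraically independent over the field generated so far and $h$. We obtain a field $K\subset\mathbb R$ such that

- $h$ is algebraically independent over $K$, and
- $L=K(h,\theta')$ is a finite extension of $K(h)$.

Each local minimizer in (2) is the minimizer on the affine hull of a face of $X_i$, so it is obtained by solving a linear system. The projection either keeps an entry or sets it to zero. By induction, $z(k)\in K(h)^n$ for all $k$, including during the transient. We may thus regard $z(k)$ as a vector of rational functions of $h$.

Call a sequence in $L$ *tame* if its terms are quotients of elements of one finite-dimensional $K$-subspace of $L$. Sums, products and well-defined quotients of tame sequences are tame. Put $\zeta(k)=(z(k)^\top,1)^\top$.

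**Lemma 3.** If $\rho_k$ are row vectors with tame entries and $\rho_k\zeta(k)=0$, then $\rho_k=0$ for all large $k$.

*Proof.* The degree of a rational function is the total degree of its numerator minus that of its denominator. The degree of a vector is the largest degree of its entries. Its leading form is its homogeneous part of that degree in the expansion at infinity.

*Step 1: Recursion (3) converges for any positive definite blocks $H_i$ and any initial state.* Put $\lambda^*(h)=(\sum_iH_i)^{-1}\sum_ib_i$. Let $u_k$ and $w_k$ be the norms of the components of $z(k)-\mathbf 1\otimes\lambda^*(h)$ along the consensus subspace and orthogonal to it. The finitely many $W(k)$ are irreducible and doubly stochastic with positive diagonal, so they contract the orthogonal component uniformly. The vector $b-H(\mathbf 1\otimes\lambda^*(h))$ has no consensus component. Hence there are $\alpha,\kappa>0$ and $\sigma\in(0,1)$ such that, for large $k$,

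$$u_{k+1}\le(1-\alpha c(k))u_k+\kappa c(k)w_k,\qquad w_{k+1}\le\sigma w_k+\kappa c(k)(1+u_k).$$

Then $V_k=u_k+2\kappa c(k)w_k/(1-\sigma)$ eventually satisfies $V_{k+1}\le(1-\alpha c(k)/2)V_k+O(c(k)^2)$. Therefore $u_k\to0$, and then $w_k\to0$.

*Step 2: There is $k_1\ge k_0$ with $\deg z(k_1)\ge0$.* Otherwise,

$$y(k):=b-H\mathbf W(k)z(k)=\frac{z(k+1)-\mathbf W(k)z(k)}{c(k)}$$

has negative degree for all $k\ge k_0$. Let $\pi$ be a common denominator of $z(k_0)$. By (3), $\pi y(k)$ is a polynomial vector of degree less than $\deg\pi$. Pointwise limits on an open set preserve this property. By Step 1, $b-H(\mathbf 1\otimes\lambda^*(h))$ thus has negative degree. It is also homogeneous of degree zero, so it vanishes. Hence $H_1^{-1}b_1=\dots=H_m^{-1}b_m$ identically in $h$. Scaling one block at a time gives $b=0$, a contradiction.

*Step 3: Conclusion.* Since $H\mathbf W(k)$ is invertible, the degree of $z(k)$ increases by one at every iteration after $k_1$. Its leading form is proportional to $H\mathbf W(k-1)\cdots H\mathbf W(k_1)\xi$, for a fixed nonzero polynomial vector $\xi$.

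Clear the denominators of $\rho_k$, expand in a fixed basis of $L$ over $K(h)$, and clear the remaining fixed denominator. Whenever $\rho_k\ne0$, some component gives a nontrivial relation $\nu^\top z(k)+\nu_0=0$ over $K[h]$, with degrees bounded independently of $k$. Necessarily $\nu\ne0$. For large $k$ we have $\deg z(k)>\deg\nu_0$, so the leading form of $\nu$ annihilates that of $z(k)$. By (P3), this is impossible for large $k$. ∎

Increase $k_0$ so that both runs are affine and their messages agree from $k_0$ on. Put $C=e_1^\top\otimes I_p$, $\mathcal C=[\,C\ \ 0\,]$, and

$$\mathcal M_k=\begin{bmatrix}(I-c(k)H)\mathbf W(k)&c(k)b\\0&1\end{bmatrix}.$$

Let $\mathcal O_k$ have the block rows $\mathcal C\mathcal M_{k+j-1}\cdots\mathcal M_k$, $j=0,\dots,m-1$, followed by the row $(0,\dots,0,1)$. Define $\mathcal O_k'$ in the same way, also with $m$ block rows. The determinant of $\mathcal O_k$ is a polynomial in $h$ over $K$, and it is nonzero at $h=0$ by (P2). Thus $\mathcal O_k$ is invertible, and equality of the messages gives

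$$\zeta(k)=U_k\zeta'(k),\qquad U_k:=\mathcal O_k^{-1}\mathcal O_k'. \tag{6}$$

The entries of $U_k$ are tame, and its last row is $(0,\dots,0,1)$.

**Lemma 4.** We have $m'=m$. For all large $k$, the matrix $U_k$ is invertible and

$$U_{k+1}\mathcal M_k'=\mathcal M_kU_k. \tag{7}$$

*Proof.* If $\operatorname{rank}U_k<n+1$, a nonzero left null vector can be formed from the minors of $U_k$. It annihilates $\zeta(k)$ by (6). By Lemma 3, this happens for only finitely many $k$. Hence $m'\ge m$, so $m'=m$ and $U_k$ is eventually invertible. The tame matrix $U_{k+1}\mathcal M_k'U_k^{-1}-\mathcal M_k$ also annihilates $\zeta(k)$, and Lemma 3 gives (7). ∎

**Lemma 5.** The sequence $U_k$ takes finitely many values.

*Proof.* Put $t=(H_1)_{11}$ and $H=tH^0$. Let $E$ be the algebraic closure in $\mathbb C$ of the field generated by $K$ and the entries of $H^0$. Then $t$ is transcendental over $E$, and $F=E(t,\theta')$ is a function field in one variable over $E$. We use three standard facts about such fields [12, Chapter 1]:

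- every place has residue field $E$;
- a nonconstant function has at least one pole, and only finitely many;
- functions with poles of bounded order, confined to a given finite set, form a finite-dimensional $E$-space.

Let $\Sigma$ be the finite set of poles of $t$ and of the entries of $\theta'$.

*Step 1: For large $k$, $U_k$ has no pole outside $\Sigma$.* From $\mathcal CU_k=\mathcal C$ and (7), we obtain

$$\mathcal C\mathcal M_{l-1}\cdots\mathcal M_kU_k=\mathcal C\mathcal M'_{l-1}\cdots\mathcal M'_k\qquad\text{for all }l\ge k. \tag{8}$$

Suppose a column of $U_k$ has a pole at a place outside $\Sigma$, where $t$ takes the value $t_0\in E$. The right side of (8) has no pole there. The leading coefficient of the column is $(v_k^\top,0)^\top$ with $v_k\ne0$. By (8), the complex sequence

$$v_{l+1}=(I-c(l)t_0H^0)\mathbf W(l)v_l$$

satisfies $Cv_l=0$ for all $l\ge k$.

Since $c(l)\to0$, the $m$-step observability matrix of this system differs from $\Theta_l\otimes I_p$ by $o(1)$. There are finitely many $\Theta_l$, all invertible, so $v_l=0$ for large $l$. Take the last $l$ with $v_l\ne0$. Then $\mathbf W(l)v_l$ is an eigenvector of $H^0$. By algebraic independence, the blocks of $H^0$ have pairwise disjoint spectra. Hence $\mathbf W(l)v_l=e_j\otimes w$ for some $j$ and some $w\ne0$. But then $Cv_l=(W(l)^{-1})_{1j}\,w\ne0$ by (P1), a contradiction.

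*Step 2: The entries of $U_k$ lie in one finite-dimensional $E$-space $\mathcal L\subset F$.* The entries of $\operatorname{adj}(\mathcal O_k)\mathcal O_k'$ are polynomials in $t$ and $\theta'$ over $E$, of bounded degree. Also, $\det\mathcal O_k$ is a nonzero polynomial in $t$ over $E$, of bounded degree. The pole orders of $U_k$ on $\Sigma$ are therefore bounded, and the claim follows from Step 1.

*Step 3: Finiteness.* The weights of both runs at times $k,\dots,k+m-2$ can take only finitely many joint values. Fix one, and denote its true weights by $\mathbf W_0,\dots,\mathbf W_{m-2}$. Replace the step-sizes in $\mathcal O_k$ and $\mathcal O_k'$ by variables $\gamma=(\gamma_0,\dots,\gamma_{m-2})$. It suffices to show that $U$ takes finitely many values on the algebraic set

$$Z=\{(\gamma,U)\in E^{m-1}\times\mathcal L^{(n+1)\times(n+1)}:\ \mathcal O(\gamma)U=\mathcal O'(\gamma)\}.$$

Otherwise, $U$ is nonconstant on some irreducible curve in $Z$. It then has a pole at a point of the smooth projective model of that curve. Expanding in a local parameter $s$ gives a solution in formal Laurent series, with $\gamma_j(s)\in E((s))$ and

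$$U(s)=s^{-a}(U_*+O(s)),\qquad a\ge1.$$

Here $U_*$ is a nonzero matrix over $F$ whose last row is zero.

For each $j$ such that $\gamma_j(s)$ has a pole, divide the corresponding transition matrix by $\gamma_j(s)$ on both sides of the equation. All transition matrices then have no pole at $s=0$. The coefficient of $s^{-a}$ shows that the first $n$ rows of $U_*$ are annihilated by the square matrix $\Omega$ with block rows $CN_{j-1}\cdots N_0$, $j=0,\dots,m-1$. After dropping scalar factors $-t$,

$$N_j=\begin{cases}H^0\mathbf W_j&\text{if }\gamma_j(s)\text{ has a pole},\\(I-\gamma_j(0)tH^0)\mathbf W_j&\text{otherwise}.\end{cases}$$

Now $\det\Omega$ is a polynomial in $t$ over $E$. Its constant term is the determinant obtained with the factors $H^0\mathbf W_j$ or $\mathbf W_j$. As a function of the entries of $H^0$, that determinant is a homogeneous polynomial over $K$. It is nonzero at the identity by (P2). By algebraic independence it is nonzero at $H$, and hence at $H^0=H/t$. Since $t$ is transcendental over $E$, we conclude that $\det\Omega\ne0$. Thus $U_*=0$, a contradiction. ∎

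We can now finish the proof. Define $\Theta_k'$ as in (P2) for the second run, and let $S_k=\Theta_k^{-1}\Theta_k'$. Then $S_k\mathbf 1=\mathbf 1$ and $e_1^\top S_k=e_1^\top$. Since $c(k)\to0$,

$$U_k-\operatorname{diag}(S_k\otimes I_p,1)\to0$$

as real matrices. Both terms take finitely many values, so they coincide for large $k$. In particular, $S_k$ is then invertible, and (7) becomes

$$\begin{aligned}
(S_{k+1}\otimes I_p)(I-c(k)H')\mathbf W'(k)&=(I-c(k)H)\mathbf W(k)(S_k\otimes I_p),\\
(S_{k+1}\otimes I_p)b'&=b.
\end{aligned} \tag{9}$$

For large $k$, the quadruple $(S_k,S_{k+1},W(k),W'(k))$ recurs infinitely often, and hence with different step-sizes. We may therefore compare the coefficients of $c(k)$ in (9). This gives

$$S_{k+1}W'(k)=W(k)S_k,\qquad (S_{k+1}\otimes I_p)H'=H(S_{k+1}\otimes I_p). \tag{10}$$

The second identity says that $(S_{k+1})_{ij}(H_j'-H_i)=0$ for all $i,j$. The $H_i$ are distinct, so each column of $S_{k+1}$ has at most one nonzero entry. As $S_{k+1}$ is invertible with unit row sums, it is a permutation matrix. It fixes agent 1. It also matches the blocks of $H'$ with those of $H$, so it does not depend on $k$. Equations (6), (9) and (10) now give all the assertions of Theorem 1. ∎

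### F. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* For part 1, let $\omega(k)$ stack $z(k)$, $z'(k)$ and $1$. Its dimension is at most $2mp+1$. It satisfies $(k+1)\omega(k+1)=R(k)\omega(k)$, where the matrix $R$ is affine in $k$.

Let $\delta(k)=\rho_0\omega(k)$ be one component of $\lambda_1(k)-\lambda_1'(k)$. Define polynomial row vectors by $\rho_{j+1}(\tau)=\rho_j(\tau+1)R(\tau)$. Then $\deg\rho_j\le j$, and

$$\rho_j(k)\omega(k)=(k+1)\cdots(k+j)\,\delta(k+j). \tag{11}$$

Let $q\le2mp+1$ be the first index for which $\rho_q$ lies in the $\mathbb R(\tau)$-span of its predecessors. By the recursion, all later $\rho_j$ lie in that span too. Some $q\times q$ minor of $\rho_0,\dots,\rho_{q-1}$ is a nonzero polynomial of degree at most $q(q-1)/2$. It is therefore nonzero at some integer $k$ with $k_0\le k\le k_0+q(q-1)/2$.

By Cramer's rule, at this $k$ every $\rho_j(k)$ is a linear combination of $\rho_0(k),\dots,\rho_{q-1}(k)$. Since $q(q+1)/2\le(mp+1)(2mp+1)$, the hypothesis gives $\delta(k)=\dots=\delta(k+q-1)=0$. By (11), all later values vanish as well.

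For part 2, any $m^2$ messages define a polynomial map of the $m^2+1$ parameters. Outside a null set, its rank is locally constant and at most $m^2$. By the constant rank theorem, the fiber through each such point contains a curve. There are countably many choices of iterations, so one null set serves for all of them. ∎

*Proof of Theorem 3.* Put $d_i=1-ch_i$, $a_i=1/d_i$ and $M=\operatorname{diag}(d)W$. Then

$$z(k+1)=Mz(k)+cb,\qquad M\mathbf 1=d,\qquad a^\top M=\mathbf 1^\top.$$

For almost every instance, $d_2\ne d_3$ and the vectors $\mathbf 1,M\mathbf 1,M^2\mathbf 1,b,Mb$ are linearly independent. Indeed, these are polynomial non-vanishing conditions on the affine parameter space. For $m\ge5$, they hold at $W=I$ with distinct $d_i$ and $b_i=d_i^3$.

Take $(d',b')$ near $(d,b)$ with the same first entries, and put $a_i'=1/d_i'$. The system

$$w^\top[\mathbf 1,\ M\mathbf 1,\ M^2\mathbf 1,\ b,\ Mb]=[\,a'^\top\mathbf 1,\ m,\ \mathbf 1^\top d',\ a'^\top b',\ \mathbf 1^\top b'\,] \tag{12}$$

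is solved by $w=a$ at the unperturbed point. It therefore has a solution $w$ near $a$. Define

$$X=[\mathbf 1,d,b],\quad X'=[\mathbf 1,d',b'],\quad Y=[e_1,w,M^\top w],\quad Y'=[e_1,a',\mathbf 1].$$

The matrices $X$ and $Y'$ have full column rank, and (12) gives $Y'^\top X'=Y^\top X$. With $^+$ denoting the pseudoinverse, set

$$S=I+(X'-X)X^++(Y'^+)^\top(Y-Y')^\top(I-XX^+).$$

This matrix is near $I$, and it satisfies $SX=X'$ and $Y'^\top S=Y^\top$.

It follows that $M'=SMS^{-1}$ obeys $M'\mathbf 1=d'$ and $a'^\top M'=\mathbf 1^\top$. Thus $W'=\operatorname{diag}(a')M'$ has unit row and column sums. Its entries are positive, because it is near $W$. Since $Sb=b'$ and both instances start at zero, $z'(k)=Sz(k)$ for all $k$. Finally, $e_1^\top S=e_1^\top$ gives $\lambda_1'(k)=\lambda_1(k)$. ∎

## III. EXAMPLE

Consider a dispatch instance with $m=8$ agents on a directed ring, a public share $r$, and $c(k)=\beta/(k+1)$. Let $W=(2I+P)/3$, where $P$ is the cyclic shift. The pair $(W,e_1^\top)$ is observable. Also, $W^{-1}$ is a nonzero multiple of $\sum_{j=0}^7(-P/2)^j$, which has no zero entry. Hence $W$ is regular.

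By Theorems 1 and 2, for almost every $h$, any 153 consecutive values of $\lambda_1$ determine $W$ and all eight pairs $(h_i,b_i)$. Uniqueness holds up to relabeling, among runs on fixed networks with at most eight agents. Since $\bar x_i=b_i+r$, an observer who knows the form of the problem obtains every cost function and every optimal decision

$$x_i^*=r+b_i-h_i\frac{\sum_jb_j}{\sum_jh_j}.$$

Some condition on the weights is indispensable. For the singular matrix $W=\mathbf 1\mathbf 1^\top/m$, the average $v(k)$ of the multipliers obeys

$$v(k+1)=v(k)+\frac{c(k)}m\sum_j\big(b_j-h_jv(k)\big),$$

and $\ell_1(k)=v(k)$. The messages of agent 1 then depend on the other agents only through $\sum_jh_j$ and $\sum_jb_j$.

## IV. CONCLUDING REMARKS

The assumptions under which the algorithm of [1] converges do not support a general guarantee against inference, even for a passive observer of one link. For the generic quadratic programs and weights of Theorem 1, no admissible step-size sequence prevents disclosure, and neither does secret switching among finitely many such weights. In the setting of Theorem 3, a constant step-size does prevent it, but gives up exact convergence.

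Our results establish uniqueness from exact messages. They give neither an efficient reconstruction method nor a bound on the sensitivity to noise. We have not treated non-quadratic costs, local constraints active at the optimum, switching without a common strongly connected subgraph, or weights taking infinitely many values. It also remains open whether invertibility alone can replace regularity for a fixed network.
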